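# HOW MANY SWEEPS A RECURRENCE METHOD NEEDS FOR BOTTLENECK PROBLEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A discretized simple continuous linear programming problem can be solved by one backward recurrence. We determine how far this extends to general bottleneck problems. Consider $h$ periods, each with $m$ goods and $n$ activities, where $m\le n\le m^{O(1)}$. A recurrence method sweeps forward and backward through the periods, computes without restriction inside each, and passes at most $nm^{1-\delta}$ bits at a time between neighbors, for a fixed $\delta\in(0,1)$. We prove unconditional lower bounds for randomized methods on data consisting of zeros and ones. With at most $\log m$ periods, more than $m^{\delta/16}$ sweeps are needed even to approximate the optimal value within a factor $m^{\delta/16}$. For fixed $h\ge4$, any constant factor needs $\Omega((\log m/\log\log m)^{2h-6})$ sweeps. Conversely, for nonnegative integer data bounded by $n$, $O((\log m)^{2h-2})$ sweeps give any fixed relative accuracy. For fixed $h$, the number of sweeps required is therefore $(\log m)^{2h-O(1)}$. A polynomial lower bound on passes over the data also holds for Bellman's continuous problem with constant coefficients.

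***Keywords:*** continuous linear programming problems, bottleneck problems, recurrence method, lower bounds

## 1. INTRODUCTION

Bellman's bottleneck problems [5] lead to continuous linear programs of the form

$$(CLP):\ \text{maximize }\int_0^T f(t)\cdot x(t)\,dt$$
$$\text{subject to } B(t)x(t)\le g(t)+\int_0^tK(s,t)x(s)\,ds,\quad x(t)\ge0,\quad t\in[0,T].$$

Their duality theory goes back to Tyndall [18]; see also [2]. On the computational side, Wen, Wu and Lur [21] treated the scalar case $B=K=1$, $g>0$. They solved the discretized dual by a single backward recurrence and bounded the discretization error. The approach was extended to a larger special class in [20]. For systems of constraints, [19] obtained error bounds but solved the finite problems as general linear programs. Other methods keep the idea of working through the periods in order, and repeat it many times. Examples are nested decomposition [10], dual dynamic programming [16], and interior point methods based on Riccati recurrences [17].

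We ask how much repetition is unavoidable. The question already arises for the multistage problem

$$(P):\ \text{maximize } f\cdot x_h$$
$$\text{subject to } B_1x_1\le g,\qquad B_\ell x_\ell\le D_{\ell-1}x_{\ell-1}\ \ (2\le\ell\le h),\qquad x_\ell\ge0,$$

with nonnegative data. The rows of $B_\ell$ are the *goods* of period $\ell$, and its columns are the *activities*. An activity consumes its column of $B_\ell$ and delivers its column of $D_\ell$ to the next period. Averaging over unit intervals shows that $(P)$ has the value of a $(CLP)$ with piecewise constant data, in which $K(s,t)$ vanishes unless $s$ lies in the interval preceding that of $t$. We write $V(\cdot)$ for optimal values and put $D_h=f^{\mathsf T}$, $\lambda_{h+1}=1$. The dual problem is

$$(DP):\ \text{minimize } g\cdot\lambda_1\quad\text{subject to } B_\ell^{\mathsf T}\lambda_\ell\ge D_\ell^{\mathsf T}\lambda_{\ell+1},\quad\lambda_\ell\ge0\quad(1\le\ell\le h).$$

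If every activity has a single input, the argument of [21] applies. The recurrence

$$\lambda_{\ell,i}=\max\Big(\{0\}\cup\big\{(D_\ell^{\mathsf T}\lambda_{\ell+1})_j/(B_\ell)_{ij}:(B_\ell)_{ij}>0\big\}\Big)\tag{1}$$

gives the least feasible solution of $(DP)$, and hence $V(P)$, in one sweep. With several inputs a least solution need not exist. One could still hope that a few sweeps of a better recurrence give a good approximation. Indeed, the one-period problem is a packing problem, for which polylogarithmically many simple iterations suffice [13, 23].

We show that this hope fails for every recurrence whose messages are polynomially shorter than a period's whole input-output table. Let each period have at most $m$ goods and $n$ activities, with $m\le n\le m^{O(1)}$, and let messages have at most $nm^{1-\delta}$ bits. With logarithmically many periods, polynomially many sweeps are necessary, even for a small polynomial approximation factor (Theorem 2). For fixed $h\ge4$, fixed accuracy and integer data bounded by $n$, the number required lies between $(\log m)^{2h-6-o(1)}$ and $O((\log m)^{2h-2})$ (Theorem 5).

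The closest lower bounds we know are the following. Polynomially many passes are needed for exact weighted minimum cuts in subquadratic memory [3], and [4] bounds the number of rounds for exact linear programming in low dimension. For approximate allocation in matching markets, [1] proves a doubly logarithmic bound on rounds. The oracle complexity of packing and covering is nearly settled in [7]. The bounds in [14] and [24] concern local oracles and dual dynamic programming algorithms, respectively, and do not cover arbitrary messages. Feige and Kilian [8] showed that short games with private moves can simulate long computations. This gives conditional evidence that shallow linear programs are hard to approximate in parallel. We know of no earlier unconditional superpolylogarithmic bound on the sweeps needed to approximate $(P)$ with logarithmically many periods.

Our proof uses three known tools: the lower bound for pointer chasing [15, 22], polynomial fingerprints [11], and the subdivision of a disputed computation [8], with the exchange of roles used to save alternations in [9]. The new step is to let each activity produce all the fingerprints of a pointer jointly. No good then has to name a pointer, and explicit dual prices show that mixing activities gains little.

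Section 2 defines recurrence methods and collects the tools. Section 3 proves the lower bounds, including one for continuous problems with constant coefficients. Section 4 gives a nearly matching algorithm for fixed $h$, and Section 5 concludes.

## 2. PRELIMINARY RESULTS

Logarithms written $\log$ have base 2.

**Assumption 1.** Every period has at most $m$ goods and at most $n$ activities, where $2\le m\le n$. All data are integers in $[0,n]$, and no $B_\ell$ has a zero column.

The data of period $\ell$ are $B_\ell$ and $D_\ell$, together with $g$ when $\ell=1$.

**Definition 1.** A *sweep* visits the periods in the order $1,2,\dots,h,\dots,2,1$. A *recurrence method with $s$ sweeps and message length $S$* performs $s$ sweeps. At each visit it may perform any computation on the data of the current period, all messages that period has received so far, and a shared random string. It then passes $S\ge1$ bits to the next period visited. At the end, period 1 announces a number $v$. The method *approximates within a factor $G$* if $V(P)/G\le v\le V(P)$ with probability at least $2/3$ on every instance considered.

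**Remark 1.** Suppose that numbers are transmitted with polylogarithmically many bits, and fix $\delta\in(0,1)$. For large $m$, the bound $S\le nm^{1-\delta}$ admits all methods that exchange a few vectors of prices, quantities or cut coefficients per visit. It admits every algorithm that sees the matrices only through products with vectors, at one sweep per product. When $n\ge m^2$, it also admits methods that exchange $m\times m$ matrices. Some restriction is necessary, since $O(hmn)$ bits describe an entire instance with entries 0 and 1.

We next recall pointer chasing. Let $\Omega$ be a numbered finite set of even size, let $v_0$ be its first element, and let $\chi(v)\in\{0,1\}$ be the parity of the number of $v$. Alice knows a map $\theta_A:\Omega\to\Omega$, and Bob knows a map $\theta_B:\Omega\to\Omega$. Put $\theta_t=\theta_A$ for odd $t$, $\theta_t=\theta_B$ for even $t$, and

$$v_t=\theta_t(v_{t-1}),\qquad t=1,\dots,k.$$

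**Lemma 1** (Yehudayoff [22], improving [15]). There is an absolute constant $\gamma>0$ with the following property. Suppose that a protocol with shared randomness uses at most $k-1$ messages, Alice speaking first, and that on every input its last bit equals $\chi(v_k)$ with probability at least $2/3$. Then it exchanges at least $\gamma|\Omega|/k-k\log|\Omega|$ bits in the worst case.

Fix integers $b\ge2$ and $d\ge1$, and let $k=b^{2d}$. We take

$$\Omega=\{0,\dots,N_1-1\}\times\{0,\dots,N_2-1\},$$

with $N_1$ even and $N_1,N_2\le n$, and write $v_t=(u_t,w_t)$. Let $\Lambda=\lceil\log n\rceil$ and let $q$ be a prime. For an integer $0\le u<2^\Lambda$ with binary digits $u^{(i)}$, and for $r\in\mathbb F_q$, put

$$\langle u\rangle_r=\sum_{i<\Lambda}u^{(i)}r^i\in\mathbb F_q.$$

A nonzero polynomial of degree less than $\Lambda$ has fewer than $\Lambda$ roots. Hence

$$\#\{r:\langle u\rangle_r=\langle u'\rangle_r\}<\Lambda\qquad\text{whenever }u\ne u'.\tag{2}$$

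The *fingerprints* of $v=(u,w)$ are the following elements of $\mathbb F_q^2$:

$$F_{r,t}(v)=(\langle u\rangle_r,\langle w\rangle_r)\quad(0\le t<k),\qquad F_{r,k}(v)=(\chi(v),0).$$

Write $\alpha_r^*(t)=F_{r,t}(v_t)$ for the fingerprints of the actual pointers.

For $0\le j\le2d$, a *block of level $j$* is an interval $[s,s+b^j]\subseteq[0,k]$ with $s$ divisible by $b^j$. If $j=0$, its *marks* are its two endpoints. If $j\ge1$, they are the points $s+ib^{j-1}$, $0\le i\le b$.

**Definition 2.** A *chain of level $j$* is a triple $(r,I,\alpha)$, where $r\in\mathbb F_q$, $I$ is a block of level $j$, and $\alpha$ maps the marks of $I$ to $\mathbb F_q^2$. It is *true* if $\alpha$ agrees with $\alpha_r^*$ at all marks. It is *false* if they agree at the left endpoint and disagree at the right endpoint. A chain $(r,[s,t],\alpha')$ of level $j-1$ *attacks* a chain $(r,I,\alpha)$ of level $j$, with the same $r$, if

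$$[s,t]\subseteq I,\qquad\alpha'(s)=\alpha(s),\qquad\alpha'(t)\ne\alpha(t).$$

A chain may be neither true nor false. Each level has at most $kq^{2b+3}$ chains. The chains and the attack relation do not depend on $\theta_A$ or $\theta_B$.

**Lemma 2.**

(a) A chain that attacks a true chain is false.

(b) Every false chain of level at least 1 is attacked by a true chain.

(c) Every chain attacks at most one true chain.

**Proof.** Part (a) is immediate from the definitions. For (b), let $(r,I,\alpha)$ be false, let $t$ be its first mark with $\alpha(t)\ne\alpha_r^*(t)$, and let $s$ be the preceding mark. The true chain with parameter $r$ on $[s,t]$ attacks it. For (c), a block lies in at most one block of the next level, and each block carries one true chain for each $r$. ∎

Section 4 uses the standard bound for exponential weights. A bar, or the symbol $\operatorname{avg}$, denotes the average over $t=1,\dots,\tau$.

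**Lemma 3** ([6, Theorem 2.2]). Let $\eta>0$, $\omega\ge0$ and $\tau=\lceil\eta^{-2}\ln n\rceil$. On a set of at most $n$ options, a deterministic rule chooses strictly positive probability vectors $p^t$, depending only on $c^1,\dots,c^{t-1}$, such that

$$\operatorname{avg}\,p^t\cdot c^t\le\min_i\bar c_i+\eta\omega$$

for all loss vectors $c^1,\dots,c^\tau$ with entries in $[0,\omega]$. Applied to $\omega-c^t$, it gives the version for gains, $\operatorname{avg}\,p^t\cdot c^t\ge\max_i\bar c_i-\eta\omega$.

## 3. LOWER BOUNDS FOR RECURRENCE METHODS

Given $\theta_A$ and $\theta_B$, we construct an instance $(P_\theta)$ of $(P)$ with $h=d+3$ periods. Throughout, $1\le t\le k$, $0\le u<N_1$, $0\le w<N_2$, $r,a\in\mathbb F_q$ and $\beta\in\mathbb F_q^2$.

The goods are a *row ticket* and a *column ticket* for each $t$, the *records* $(r,t,a,w,\beta)$, the *keys* $(r,t,w)$, and the chains of odd level. The endowment $g$ consists of one unit of every ticket. The activities are as follows, and every quantity consumed or produced is one unit.

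1. The *row activity* $(t,u)$ belongs to period 1 if $t$ is odd and to period 2 if $t$ is even. It consumes row ticket $t$. For every $r$ and every $w$, it produces the record
$$\big(r,\ t,\ \langle u\rangle_r,\ w,\ F_{r,t}(\theta_t(u,w))\big).$$
2. The *column activity* $(t,w)$ belongs to period 2. It consumes column ticket $t$ and produces the key $(r,t,w)$ for every $r$.
3. *Storage activities* carry the tickets needed in period 2 through period 1, and carry the records with odd $t$ through period 2.
4. The *link* $(r,t,a,w,\beta)$ belongs to period 3. It consumes the record $(r,t,a,w,\beta)$ and the key $(r,t,w)$. It represents the chain $(r,[t-1,t],\alpha)$ of level 0 with $\alpha(t-1)=(a,\langle w\rangle_r)$ and $\alpha(t)=\beta$. It produces every chain that this chain attacks.
5. For $1\le i\le d$, each chain $\pi$ of level $2i$ is an activity of period $3+i$. It consumes every chain that attacks $\pi$. If $i<d$, it produces every chain that $\pi$ attacks.

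The objective coefficient of a chain $(r,[0,k],\alpha)$ of level $2d$ is 1 if $\alpha(0)=F_{r,0}(v_0)$ and $\alpha(k)=(1,0)$, and is 0 otherwise.

All data are 0 or 1, and every activity has an input. The map $\theta_A$ enters only $D_1$, and $\theta_B$ enters only $D_2$. There are $kq^4N_2$ records and equally many links. Each period therefore has at most

$$\max\{2kq^4N_2,\ kq^{2b+3}\}\ \text{ goods and }\ \max\{kN_1+2kq^4N_2,\ kq^{2b+3}\}\ \text{ activities}.\tag{3}$$

**Lemma 4.** If $\chi(v_k)=1$, then $(P_\theta)$ has a feasible solution of value $q$. If $\chi(v_k)=0$, then its dual has a feasible solution of value $2k\Lambda$ with all prices in $[0,\Lambda]$.

**Proof.** *Case 1.* $\chi(v_k)=1$. Operate the following at unit level:

- the row activities $(t,u_{t-1})$ and the column activities $(t,w_{t-1})$, for all $t$;
- the links $(r,t,\langle u_{t-1}\rangle_r,w_{t-1},\alpha_r^*(t))$, for all $r$ and $t$;
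- all true chains of positive even level;
- the storage activities that these require.

Each ticket is used once. Since $\theta_t(u_{t-1},w_{t-1})=v_t$, each chosen link receives its record and its key. The chosen links represent exactly the true chains of level 0.

Now let $\pi$ be a chain of odd level for which there is positive demand. Then $\pi$ attacks a true chain. By Lemma 2(c) the demand is one unit, and by Lemma 2(a) $\pi$ is false. By Lemma 2(b), a true chain attacks $\pi$, and the corresponding activity supplies one unit of it. Thus the plan is feasible. Each of the $q$ true chains of level $2d$ has objective coefficient 1.

*Case 2.* $\chi(v_k)=0$. Give every ticket the price $\Lambda$. Give the price 1 to

- each true chain of odd level;
- each key $(r,t,w)$ with $w\ne w_{t-1}$ and $\langle w\rangle_r=\langle w_{t-1}\rangle_r$;
- each record $(r,t,\langle u_{t-1}\rangle_r,w_{t-1},\beta)$ with $\beta\ne\alpha_r^*(t)$.

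All other prices are zero, and storage does not change prices. We check that no activity has revenue greater than its cost.

A chain of level $2d$ with objective coefficient 1 is false, because $\alpha_r^*(k)=(0,0)$. By Lemma 2(b) it costs at least 1.

A chain of smaller positive even level has revenue at most 1, by Lemma 2(c). If its revenue is 1, then it is false by Lemma 2(a), and again it costs at least 1.

For the same reasons, a link $(r,t,a,w,\beta)$ has revenue at most 1, with equality only if its chain is false. In that event

$$a=\langle u_{t-1}\rangle_r,\qquad\langle w\rangle_r=\langle w_{t-1}\rangle_r,\qquad\beta\ne\alpha_r^*(t).$$

If $w=w_{t-1}$, its record has price 1. Otherwise its key has price 1.

The column activity $(t,w)$ has revenue zero if $w=w_{t-1}$. Otherwise its revenue is less than $\Lambda$, by (2).

Finally, consider the row activity $(t,u)$. For each $r$, only its record with $w=w_{t-1}$ can have a positive price. If $u=u_{t-1}$, that record has last component $\alpha_r^*(t)$, so its price is zero. If $u\ne u_{t-1}$, a positive price requires $\langle u\rangle_r=\langle u_{t-1}\rangle_r$, so the revenue is less than $\Lambda$ by (2).

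The prices are therefore dual feasible, and the $2k$ tickets are worth $2k\Lambda$. ∎

The gap in Lemma 4 gives a trade-off between the number of sweeps and the message length.

**Theorem 1.** Let $h\ge4$, $b\ge2$ and $G\ge1$ be integers. Put $k=b^{2h-6}$ and $Q=6kG\lceil\log n\rceil$, and suppose that

$$n\ge m\ge4kQ^{2b+3}.\tag{4}$$

Suppose that a recurrence method with at most $k/2-1$ sweeps approximates $V(P)$ within a factor $G$ on all $h$-period instances that satisfy Assumption 1 and have data in $\{0,1\}$. Then its message length satisfies

$$S\ge\frac{\gamma\,mn}{32\,(kQ)^4}-\log(mn).\tag{5}$$

**Proof.** By Bertrand's postulate there is a prime $q$ with $3k\Lambda G<q\le Q$. Take

$$d=h-3,\qquad N_1=2\Big\lfloor\frac n{4k}\Big\rfloor,\qquad N_2=\Big\lfloor\frac m{4kq^4}\Big\rfloor.$$

By (4), both floors are positive. By (3) and (4), $(P_\theta)$ satisfies Assumption 1. Moreover,

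$$\frac{mn}{32k^2Q^4}\le|\Omega|\le mn.$$

Alice can simulate period 1 of $(P_\theta)$, and Bob can simulate all the other periods. A sweep requires one message in each direction. By Lemma 4 and weak duality, a successful estimate is at least $q/G>3k\Lambda$ if $\chi(v_k)=1$, and at most $2k\Lambda$ otherwise. So Alice can announce $\chi(v_k)$ with one further bit.

This protocol has at most $k-1$ messages and at most $kS$ bits. Lemma 1 gives $kS\ge\gamma|\Omega|/k-k\log|\Omega|$, and (5) follows. ∎

**Theorem 2.** Fix $\delta\in(0,1)$ and $C\ge1$, and let $m\le n\le m^C$. Consider recurrence methods with message length at most $nm^{1-\delta}$, on instances that satisfy Assumption 1 and have data in $\{0,1\}$.

(a) Fix $h\ge4$ and $G\ge1$. For all sufficiently large $m$, approximating $h$-period instances within a factor $G$ requires more than
$$\frac12\Big\lfloor\frac{\log m}{8h\log\log m}\Big\rfloor^{2h-6}-1$$
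sweeps.

(b) For all sufficiently large $m$, there is an $h\le\log m$ such that approximating $h$-period instances within a factor $m^{\delta/16}$ requires more than $m^{\delta/16}$ sweeps.

**Proof.** If $(kQ)^4=o(m^\delta)$, the right side of (5) exceeds $nm^{1-\delta}$ for large $m$. It therefore suffices to check this estimate and (4).

(a) Round $G$ up to an integer and take $b=\lfloor\log m/(8h\log\log m)\rfloor$. For large $m$ we have $b\ge2$ and $4k\le Q\le(\log m)^{2h}$. Thus $(kQ)^4$ is polylogarithmic, and

$$4kQ^{2b+3}\le Q^{4b}\le(\log m)^{8hb}\le m.$$

(b) Put $\rho=\delta/16$, $b=2$ and $G=\lceil m^\rho\rceil$. Let $h$ be the least integer with $k=4^{h-3}\ge2m^\rho+2$. Then $4\le h\le\log m$ for large $m$. Also $k=O(m^\rho)$ and $Q=O(m^{2\rho}\log m)$. Hence

$$4kQ^7=O(m^{15\rho}\log^7m)=o(m),\qquad(kQ)^4=O(m^{12\rho}\log^4m)=o(m^\delta).\qquad∎$$

The difficulty remains when the data do not vary with time. The capacity expansion model that motivates [21] is

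$$(BP):\ \text{maximize }\int_0^Ta\cdot x(t)\,dt\quad\text{subject to } Bx(t)\le c+\int_0^tDx(s)\,ds,\quad x(t)\ge0,$$

over bounded measurable $x$. Say that it has *depth $h$* if its goods and activities can be arranged in $h$ tiers, so that an activity of tier $\ell$ consumes only goods of tier $\ell$ and yields only goods of tier $\ell+1$. Since the matrices are constant, we count passes over their columns, which are listed tier by tier.

**Theorem 3.** Let $\delta,C,m,n,h$ be as in Theorem 2(b). Consider the instances of $(BP)$ with depth $h$, horizon $T=h$, at most $hm$ goods and $hn$ activities, entries of $B,D,a$ in $\{0,1\}$, and integers $1\le c_i\le hm+1$. Suppose that a randomized algorithm with at most $nm^{1-\delta}$ bits of memory approximates $V(BP)$ on these instances within a factor $m^{\delta/16}$, with probability at least $2/3$. Then it makes more than $m^{\delta/16}$ passes over the data.

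**Proof.** Take $(P_\theta)$ with the parameters used for Theorem 2(b), and turn its periods into tiers. Let $a$ equal $f$ on tier $h$ and zero elsewhere. Put $M=hm$ and $c=Mg+\mathbf 1$, where $g$ is extended by zeros.

If $\chi(v_k)=1$, let $(x_\ell)$ be the plan in Lemma 4. The functions

$$x_\ell(t)=Mx_\ell\,\frac{t^{\ell-1}}{(\ell-1)!}$$

are feasible for $(BP)$. Hence $V(BP)\ge qMT^h/h!$.

If $\chi(v_k)=0$, let $(\lambda_\ell)$ be the prices in Lemma 4, and put

$$\lambda_\ell(t)=\lambda_\ell\,\frac{(T-t)^{h-\ell}}{(h-\ell)!}.$$

Then $B^{\mathsf T}\lambda(t)\ge a+\int_t^TD^{\mathsf T}\lambda(s)\,ds$. Multiplying by a feasible $x(t)$ and exchanging the order of integration gives $V(BP)\le\int_0^Tc\cdot\lambda(t)\,dt$. Since $T=h$, we have $T^j/j!\le T^h/h!$ for $j\le h$. Therefore

$$V(BP)\le(2k\Lambda M+hm\Lambda)\frac{T^h}{h!}\le3k\Lambda M\frac{T^h}{h!}.$$

As $q>3k\Lambda G$, the estimate determines $\chi(v_k)$. Alice reads tier 1 and Bob reads the other tiers, so they simulate a pass by exchanging the memory twice. With at most $m^{\delta/16}$ passes, the calculations in Theorems 1 and 2(b) give a contradiction. ∎

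## 4. THE SOLUTION ALGORITHM

We now show that the coefficient of $h$ in the exponent of Theorem 2(a) is best possible. Recurrence (1) sends a linear valuation of goods backward. We send bounded, separable, concave valuations instead. As in [10, 12], each period calls its neighbor as a subroutine.

Suppose that Assumption 1 holds. Define $Y_1=\{y:0\le y\le g\}$ and

$$X_\ell=\{x\ge0:B_\ell x\in Y_\ell\},\qquad Y_{\ell+1}=\{y:0\le y\le D_\ell x\text{ for some }x\in X_\ell\}.$$

These polytopes are closed under decreasing coordinates within the nonnegative orthant. All their coordinates are at most $n^{2h+1}$, and $Y_{h+1}=[0,V(P)]$.

A *valuation* is a function $\varphi(y)=\sum_i\varphi_i(y_i)$ in which each $\varphi_i$ is concave, nondecreasing and piecewise linear on $[0,\infty)$, with $\varphi_i(0)=0$ and $\sum_i\varphi_i(\infty)\le1$. It has *scale $L$* if every $\varphi_i$ has slopes at most $L$ and is constant on $[L,\infty)$. For $\lambda\ge0$, put

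$$\varphi_i^*(\lambda_i)=\max_{z\ge0}\{\varphi_i(z)-\lambda_iz\},\qquad\varphi^*(\lambda)=\sum_i\varphi_i^*(\lambda_i),\qquad\sigma_Y(\lambda)=\max_{y\in Y}\lambda\cdot y.$$

Each $\varphi_i^*$ is convex and nonincreasing, with values in $[0,\varphi_i(\infty)]$. An *$e$-answer to $\varphi$ on $Y$* is a pair $y\in Y$, $\lambda\ge0$ with

$$\sigma_Y(\lambda)+\varphi^*(\lambda)\le\varphi(y)+e.\tag{6}$$

The left side is at least $\max_Y\varphi$, so $y$ maximizes $\varphi$ to within $e$. A 0-answer exists by linear programming duality.

In the next two lemmas, a *request* is a valuation, which may depend on earlier answers. Indices $(i,j)$ range over the nonzero entries of the matrix concerned.

**Lemma 5.** Let $\varphi$ have scale $L$. Given $B=B_\ell$, one can obtain an $(e+\eta)$-answer to $\varphi$ on $X_\ell$ from $e$-answers to $\tau$ requests of scale $n^2L$ on $Y_\ell$.

**Proof.** For each activity $j$, use Lemma 3 to maintain a probability vector $(p_{ij}^t)_i$ on its inputs. The $t$-th request is

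$$\psi_i^t(y_i)=\max\Big\{\sum_jp_{ij}^t\varphi_j(z_{ij}):z_{ij}\ge0,\ \sum_jB_{ij}z_{ij}\le y_i\Big\}.\tag{7}$$

We have $\sum_i\psi_i^t(\infty)=\sum_j\varphi_j(\infty)$ and $1\le B_{ij}\le n$. Hence $\psi^t$ is a valuation of scale $n^2L$. Let $(y^t,\lambda^t)$ be the answer, and let $z^t$ attain (7) at $y^t$. Use $\varphi_j(z_{ij}^t)\in[0,\varphi_j(\infty)]$ as the losses for activity $j$. Return

$$x_j=\min_i\bar z_{ij},\qquad\mu=B^{\mathsf T}\bar\lambda.$$

Then $Bx\le\bar y$, so $x\in X_\ell$. By monotonicity, concavity and Lemma 3,

$$\varphi(x)\ge\sum_j\min_i\operatorname{avg}\varphi_j(z_{ij}^t)\ge\operatorname{avg}\psi^t(y^t)-\eta.$$

For any $x'\ge0$, the choice $z_{ij}=x_j'$ in (7) gives $\varphi(x')\le\psi^t(Bx')$. Consequently $\varphi^*(B^{\mathsf T}\lambda^t)\le(\psi^t)^*(\lambda^t)$. Also $\sigma_{X_\ell}(B^{\mathsf T}\lambda^t)\le\sigma_{Y_\ell}(\lambda^t)$. Convexity and (6) now give

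$$\sigma_{X_\ell}(\mu)+\varphi^*(\mu)\le\operatorname{avg}\psi^t(y^t)+e\le\varphi(x)+e+\eta.\qquad∎$$

**Lemma 6.** Let $\varphi$ have scale $L$. Given $D=D_\ell$, one can obtain an $(e+\eta)$-answer to $\varphi$ on $Y_{\ell+1}$ from $e$-answers to $\tau$ requests of scale $n^2L$ on $X_\ell$.

**Proof.** For each good $i$ that has a supplier, maintain a probability vector $(p_{ij}^t)_j$ on its suppliers. The $t$-th request is

$$\psi_j^t(x_j)=\sum_ip_{ij}^t\,\varphi_i(D_{ij}x_j/p_{ij}^t).$$

This is a valuation of scale $n^2L$, and Jensen's inequality gives $\psi^t(x)\le\varphi(Dx)$. Furthermore,

$$(\psi_j^t)^*(\mu_j)=\min\Big\{\sum_ip_{ij}^t\varphi_i^*(z_{ij}):z_{ij}\ge0,\ \sum_iD_{ij}z_{ij}\le\mu_j\Big\}.\tag{8}$$

The inequality $\le$ follows from $\varphi_i(y)\le\varphi_i^*(z)+zy$. For equality, let $x_j$ maximize $\psi_j^t(x_j)-\mu_jx_j$. Choose supergradients $z_{ij}$ of $\varphi_i$ at $D_{ij}x_j/p_{ij}^t$ such that $\sum_iD_{ij}z_{ij}\le\mu_j$, with equality if $x_j>0$. These attain the left side of (8).

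Let $(x^t,\mu^t)$ be the answer, and let $z^t$ attain (8) at $\mu^t$. Use $\varphi_i^*(z_{ij}^t)\in[0,\varphi_i(\infty)]$ as the gains for good $i$. Return

$$y=D\bar x,\qquad\lambda_i=\min_j\bar z_{ij}.$$

For a good without suppliers take $\lambda_i=L$, so that $\varphi_i^*(\lambda_i)=0$.

Since $D^{\mathsf T}\lambda\le\bar\mu$, we have $\sigma_{Y_{\ell+1}}(\lambda)\le\operatorname{avg}\sigma_{X_\ell}(\mu^t)$. By monotonicity, convexity and Lemma 3, summing over the goods with suppliers,

$$\varphi^*(\lambda)\le\sum_i\max_j\operatorname{avg}\varphi_i^*(z_{ij}^t)\le\operatorname{avg}(\psi^t)^*(\mu^t)+\eta.$$

Finally, $\varphi(y)\ge\operatorname{avg}\varphi(Dx^t)\ge\operatorname{avg}\psi^t(x^t)$. These three estimates and (6) prove the lemma. ∎

Requests and answers that cross between periods must be rounded.

**Lemma 7.** Let $0<\eta<1$ and $L\ge n^{2h+1}$, and let $\varphi$ be a request on $Y_\ell$ of scale $L'\le L$. There is a request $\tilde\varphi$ of scale $L'$, described by $O(m\eta^{-1}\log^2(L/\eta))$ bits, with the following property. Any $e$-answer to $\tilde\varphi$ can be rounded, without knowing $\varphi$, to an $(e+5\eta)$-answer to $\varphi$ described by $O(m\log(L/\eta))$ bits.

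**Proof.** Write $\varphi_i(z)=\sum_uc_{iu}\min\{z,u\}$, where $u\in(0,L']$ runs over the breakpoints. Then $c_{iu}\ge0$, $\sum_uc_{iu}\le L'$ and $\sum_{i,u}c_{iu}u\le1$.

Put $\iota=\eta/(mL)$. Round each breakpoint down to the grid $\{0\}\cup\{\iota(1+\eta)^j:j\ge0\}$. This lowers $\varphi$ by at most $\sum c_{iu}(\iota+\eta u)\le2\eta$. The grid has $J=O(\eta^{-1}\log(L/\eta))$ points in $[0,L]$. Merge equal breakpoints and round their coefficients down to multiples of $\iota/J$, which loses at most a further $\eta$. The resulting $\tilde\varphi$ has the stated length and scale, and $\varphi-3\eta\le\tilde\varphi\le\varphi$.

An $e$-answer $(y,\lambda)$ to $\tilde\varphi$ is thus an $(e+3\eta)$-answer to $\varphi$. Replacing $\lambda_i$ by $\min\{\lambda_i,L\}$ preserves (6). Now round $y$ down and $\lambda$ up to multiples of $\iota$. Each of these two roundings costs at most $mL\iota=\eta$. ∎

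These lemmas give the following procedure.

**Algorithm.** Let $0<\varepsilon<1$, $\eta=\varepsilon/(14h)$, $\tau=\lceil\eta^{-2}\ln n\rceil$ and $L=2n^{6h+1}$.

*Step 1.* For each power of two $u\in[n^{-2h},2n^{2h+1}]$, give period $h$ the request $\varphi(y)=\min\{1,y/u\}$ on $Y_{h+1}$. Carry out these runs simultaneously.

*Step 2.* A period $\ell\ge2$ answers a request on $Y_{\ell+1}$ by Lemma 6, using Lemma 5 for each resulting request on $X_\ell$. This produces $\tau^2$ successive requests on $Y_\ell$. They are sent to period $\ell-1$, with the rounding of Lemma 7. Period 1 knows $Y_2$ and computes 0-answers directly.

*Step 3.* Announce the largest $y$ obtained by period $h$.

**Theorem 4.** Under Assumption 1, with $h\ge2$, the algorithm is a deterministic recurrence method with

$$\big\lceil196h^2\varepsilon^{-2}\ln n\big\rceil^{2h-2}+1$$

sweeps and message length $O(mh^4\varepsilon^{-1}\log^3(n/\varepsilon))$. Its output $v$ satisfies $(1-\varepsilon)V(P)\le v\le V(P)$.

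**Proof.** Every candidate $y$ lies in $Y_{h+1}=[0,V(P)]$. So $v\le V(P)$, and we may assume $V(P)>0$.

Call an activity *operable* if each of its inputs has a positive endowment or is produced by an operable activity of the preceding period. Feasible plans use only operable activities. Operating every operable activity of period $\ell$ at level $n^{-2\ell}$ is feasible: a good in demand has demand at most $n^{2-2\ell}$ and supply at least that amount. Hence $V(P)\ge n^{-2h}$, and some run has $V(P)\le u<2V(P)$.

The initial requests have scale $2n^{2h+1}$, and each period multiplies the scale by at most $n^4$. Thus Lemma 7 applies throughout with the chosen $L$. By Lemmas 5, 6 and 7, each period adds at most $7\eta$ to the error. In the run just identified,

$$y/u\ge V(P)/u-7h\eta,$$

and so $y\ge(1-14h\eta)V(P)=(1-\varepsilon)V(P)$.

In each run, period 1 answers $\tau^{2h-2}$ requests. After each answer, information moves forward to the first period that still has a request to make, and new requests then move backward to period 1. This fits into one sweep. After the last answer, the sweep reaches period $h$ and brings back $v$. One initial sweep delivers the first request. There are $O(h\log n)$ runs, all on the same schedule, so Lemma 7 gives the message length. ∎

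**Remark 2.** The algorithm also yields a feasible plan of value $v$. In the winning run, each period averages the activity vectors underlying all its answers. Every answer of a period $\ell\ge2$ uses at most the average of the $\tau^2$ supplies received for it. The averaged vectors therefore satisfy $B_\ell x_\ell\le D_{\ell-1}x_{\ell-1}$.

For fixed $h$, $\varepsilon$ and $\delta<1$, and for $m\le n\le m^C$ with $m$ large, the messages in Theorem 4 are shorter than $nm^{1-\delta}$ bits. Theorems 2(a) and 4 thus give the following result.

**Theorem 5.** Fix $h\ge4$, $G>1$, $C\ge1$ and $\delta\in(0,1)$, and let $m\le n\le m^C$. Let $s^*$ be the least number of sweeps of a recurrence method that has message length at most $nm^{1-\delta}$ and approximates within a factor $G$ all $h$-period instances satisfying Assumption 1. As $m\to\infty$,

$$\Omega\Big(\Big(\frac{\log m}{\log\log m}\Big)^{2h-6}\Big)\le s^*\le O\big((\log m)^{2h-2}\big).$$

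## 5. CONCLUSION

When each activity has one input, a single sweep solves the multistage problem for any number of periods. For general technologies, with $m\le n\le m^{O(1)}$ and messages of at most $nm^{1-\delta}$ bits, no choice of recurrence comes close to this. With a fixed number $h$ of periods and integer data bounded by $n$, a constant factor takes $(\log m)^{2h-O(1)}$ sweeps. With logarithmically many periods, even a small polynomial factor takes polynomially many sweeps. The same polynomial bound holds for passes over the data of Bellman's problem with constant coefficients and positive endowments.

These bounds concern sweeps and passes, not arithmetic operations. We have not closed the gap between the exponents $2h-6$ and $2h-2$, and the exponent $\delta/16$ has not been optimized.
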